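# Finite-population weak limits and conservative tests for adaptive experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial, the usual test calibrated for i.i.d. subjects remains valid for the average effect among the subjects actually enrolled. We ask whether this principle, due to Neyman, holds for the simulation-based tests of Niu and Ren for two-stage adaptive experiments. It does not. All four of their main tests can over-reject, as can the batched difference-in-means test, and a nominal 5% test can have size arbitrarily close to 50%. One additional requirement repairs all of them: reject only when the ordinary two-sample $t$-statistic is at least one in absolute value. The reason is an explicit likelihood ratio between the finite-population and i.i.d. weak limits, which holds for any fixed number of stages and requires neither normality nor a stable allocation. The constant one is optimal, and the repair fails with three arms or without a random enrollment order. We also construct a test that is exact under the sharp null and asymptotically valid when only the average effect is zero.

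## 1 Introduction

An experiment can be used to learn about a population from which subjects are drawn, or about the enrolled subjects themselves. With a fixed design, one analysis serves both purposes. Treating the subjects as i.i.d. overstates the variance of the difference in means, so the resulting test is conservative for the enrolled sample (Neyman, 1923). This matters because trial participants are rarely a random sample of any larger population.

Niu and Ren (2025) study experiments in which a pilot stage determines the allocation in a follow-up stage. They show that weighted inverse probability weighted (WIPW) statistics can have non-normal limits, and they obtain critical values by simulating those limits. Their subjects are i.i.d., and the simulation uses only the first two moments of each arm. We ask:

> *Are these tests still valid for the average effect among the enrolled subjects?*

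Neyman's argument does not settle this. Holding the subjects fixed reduces the variance of the interim statistic as well. That changes how often each follow-up design is selected, and therefore changes the shape of the null distribution.

### 1.1 Relevant literature

Earlier work can be grouped by what it treats as random.

*Super-population inference* assumes i.i.d. subjects. Zhang et al. (2020) and Hadad et al. (2021) restore normality by reweighting, while Hirano and Porter (2023) and Niu and Ren (2025) work with the non-normal limits. Chen and Andrews (2023) single out location-invariant designs, and we adopt that restriction.

*Design-based inference* holds the potential outcomes fixed. For non-adaptive experiments, Ding et al. (2017) connect the two viewpoints by conditioning, and Aronow et al. (2014) sharpen Neyman's variance bound. For adaptive experiments, the closest works are Sengupta et al. (2025) and Li and Zhao (2026). They prove central limit theorems, and so do not cover the non-normal limits studied here. Liang and Bojinov (2023) give anytime-valid bounds. The randomization tests of Nair and Janson (2023) address hypotheses stronger than a zero average effect. We know of no design-based validity result for tests calibrated to a non-normal i.i.d. limit.

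Several ingredients have precedents. Requiring agreement with an unadjusted test is the idea of the dual test (Burman and Lisovskaja, 2010), where it serves to prevent illogical conclusions. The threshold $|z|=1$ appears in normal Bayes factors (Edwards et al., 1963). Our counterexamples draw on the worst-case adaptations of Proschan and Hunsberger (1995) and Peng and Zhou (2020). Our randomization test extends the approach of Wu and Ding (2021) and Cohen and Fogarty (2022).

### 1.2 Our contributions

1. **Finite-population weak limits:** We derive the joint limit of the stage-wise contrasts when a fixed set of subjects is enrolled in random order. Its likelihood ratio against the i.i.d. limit involves the data only through the pooled difference in means and its standard error (Theorem 1).

2. **Failure and repair of conservativeness:** The tests of Niu and Ren can be invalid for the enrolled sample (Theorem 3). Requiring the $t$-statistic to be at least one in absolute value restores validity (Theorem 2). We show that the threshold, the random order and the restriction to two arms are all needed (Theorem 4).

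3. **A sharper simulation-based test:** Reweighting the simulation draws recovers part of the finite-population variance reduction. A randomization version is also exact under the sharp null (Theorem 5).

### 1.3 Organization of the paper

Section 2 describes the experiment and the statistics. Section 3 states the results, Section 4 gives numerical values, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Data generating procedure and test statistics

### 2.1 Adaptive data collection from a finite population

There are $N$ units with fixed potential outcomes $y_i(0),y_i(1)$, which may depend on $N$. Let $\mu_{0N},\mu_{1N}$ be their means and $\Sigma_N$ their covariance matrix. The target is $\Delta_N=\mu_{0N}-\mu_{1N}$. We compare two ways of enrolling $N$ subjects.

- **I.i.d. enrollment, $\mathbb P_N$:** units are drawn with replacement. This is an instance of the model of Niu and Ren.
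- **Finite-population enrollment, $\mathbb Q_N$:** every unit is enrolled once, in uniformly random order.

The second scheme is also what remains of any exchangeable sample after conditioning on its unordered potential outcomes.

The experiment has a fixed number $K$ of stages, of sizes $N_t$ with $N_t/N\to q_t>0$. In stage $t$, independent coin flips assign subjects to arm 0 with probability $\pi_t$. Here $\pi_1=e$ is fixed, and later probabilities depend on earlier stages. Write $\pi_{t0}=\pi_t$ and $\pi_{t1}=1-\pi_t$.

Let $N_{ts}$ and $\bar Y_{ts}$ be the count and mean outcome in stage $t$ and arm $s$. Define
$$
X_{ts}=\sqrt N(\bar Y_{ts}-\bar Y_{11}),\qquad G_t=\frac{N_{t0}-N_t\pi_t}{\sqrt N},\qquad D_t=(G_r,X_{r0},X_{r1})_{r\le t}.
$$
Since $X_{11}=0$, we regard $D_t$ as an element of $\mathbb R^{3t-1}$. A superscript $N$ distinguishes these quantities from their limits when necessary.

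The *two-stage design* of Niu and Ren has $K=2$ and $\pi_2=h(S_N)$, where
$$
S_N=\sqrt{N_1}(\Lambda_{10}-\Lambda_{11}),\qquad \Lambda_{ts}=\frac{N_{ts}\bar Y_{ts}}{N_t\pi_{ts}}.
$$
We allow any Borel sampling function $h:\mathbb R\to[l,1-l]$, with $l>0$, that is continuous almost everywhere. This includes clipped Thompson sampling and $\varepsilon$-greedy.

### 2.2 Test statistics

Take weights $w_{ts}\propto N_t\pi_{ts}^m$ summing to one over $t$. The unnormalized and normalized WIPW statistics are
$$
T_N=\sqrt N\sum_t(w_{t0}\Lambda_{t0}-w_{t1}\Lambda_{t1}),\qquad W_N=T_N/\hat S_N.
$$
With $A_i$ and $Y_i$ the arm and outcome of subject $i$, the normalization is
$$
\hat S_N^2=N\sum_{t,s}\frac{w_{ts}^2}{N_t^2}\sum_{i\in\text{stage }t}\Big(\frac{1\{A_i=s\}Y_i}{\pi_{ts}}-\sum_r w_{rs}\Lambda_{rs}\Big)^2 .
$$
Constant weighting ($m=0$) and adaptive weighting ($m=1/2$) give the four main tests of Niu and Ren. Each rejects when its statistic exceeds a plug-in estimate of the $1-\alpha$ quantile of its i.i.d. null limit.

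Let $M_s$, $\bar Y_s$ and $\hat\sigma_s^2$ be the count, mean and variance in arm $s$, pooled over stages. The Welch statistic is
$$
Z_N=\frac{\bar Y_0-\bar Y_1}{(\hat\sigma_0^2/M_0+\hat\sigma_1^2/M_1)^{1/2}}.
$$
The two-stage batched difference-in-means (BDM) test adds the two stage-wise Welch statistics, divides by $\sqrt2$, and uses a normal critical value. Undefined statistics are set to zero.

**A first example.** In the *sign population*, half of the units have $(y_i(0),y_i(1))=(1,-1)$ and half have $(-1,1)$, so $\Delta_N=0$. With $e=1/2$,
$$
S_N=2N_1^{-1/2}\sum_{i\in\text{pilot}}y_i(0).
$$
Its limiting variance is $4$ under $\mathbb P_N$ but $4(1-q_1)$ under $\mathbb Q_N$. If small values of $|S_N|$ trigger a noisy follow-up design, that design is used more often than the simulation predicts.

## 3 Theoretical results

### 3.1 General theory: heterogeneity-dependent weak limits

**Assumption 1 (Moment conditions).** The population fourth moments are bounded. Moreover, $\mu_{sN}\to\mu$, $\sqrt N\Delta_N\to c\in\mathbb R$ and $\Sigma_N\to\Sigma$, with $\sigma_s^2=\Sigma_{ss}>0$.

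**Assumption 2 (Sampling designs).** For some $l>0$, all $\pi_t^N$ lie in $[l,1-l]$. Under both enrollment schemes, $\pi^N_{t+1}=\psi_t(D^N_t)+o_p(1)$, where $\psi_t:\mathbb R^{3t-1}\to[l,1-l]$ is Borel and continuous almost everywhere.

We call a statistic *regular* if $H_N=H(\pi^N,D_K^N)+o_p(1)$ under both schemes, for a continuous function $H$. The two-stage design satisfies Assumption 2, and all statistics in Section 2.2 are regular (Lemma S3).

The limiting variance of the individual effects is
$$
v=\sigma_0^2+\sigma_1^2-2\Sigma_{01}\in\big[(\sigma_0-\sigma_1)^2,(\sigma_0+\sigma_1)^2\big].
$$
It cannot in general be estimated, because no subject reveals both potential outcomes.

**Form of the limits.** Define a reference law $P$ stage by stage. Given the past, draw independently
$$
G_t\sim N(0,q_t\pi_{t0}\pi_{t1}),\qquad \bar X_{ts}\sim N\big(0,\sigma_s^2/(q_t\pi_{ts})\big),
$$
and set $X_{ts}=\bar X_{ts}-\bar X_{11}$ and $\pi_{t+1}=\psi_t(D_t)$. With $n_s=\sum_tq_t\pi_{ts}$, put
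$$
\Theta=\sum_tq_t\Big(\frac{\pi_{t0}X_{t0}}{n_0}-\frac{\pi_{t1}X_{t1}}{n_1}\Big),\qquad \Omega=\frac{\sigma_0^2}{n_0}+\frac{\sigma_1^2}{n_1},\qquad Z=\frac{\Theta}{\sqrt\Omega}.
$$
These correspond to the pooled difference in means, its textbook variance, and the Welch statistic. In general $\Omega$ is random and $Z$ is not normal. By Cauchy–Schwarz, $\Omega\ge(\sigma_0+\sigma_1)^2\ge v$. Let $\varphi_a$ denote the $N(0,a)$ density.

**Theorem 1 (Weak convergence).** Suppose Assumptions 1–2 hold. Then $(\pi^N,D_K^N)$ converges weakly to a law $P_{c,v}$ under $\mathbb Q_N$, and to $P_{c,0}$ under $\mathbb P_N$, where
$$
\frac{dP_{c,v}}{dP}=\frac{\varphi_{\Omega-v}(\Theta-c)}{\varphi_\Omega(\Theta)}. \tag{1}
$$
In the boundary case $v=(\sigma_0+\sigma_1)^2$, formula (1) is asserted on $\{\Theta\ne c\}$, with $\varphi_0=0$ there.

Under the null, the ratio (1) equals $L(v/\Omega,Z)$, where
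$$
L(u,z)=\frac1{\sqrt{1-u}}\exp\Big(-\frac{uz^2}{2(1-u)}\Big),\qquad \partial_u\log L(u,z)=\frac{1-u-z^2}{2(1-u)^2}, \tag{2}
$$
and $L(1,z)=0$ for $z\neq0$. Thus heterogeneity makes every data configuration with $|Z|\ge1$ less likely, whatever the design.

**Theorem 2 (One-standard-error safeguard).** Suppose Assumptions 1–2 hold and $\Delta_N=0$. Let $H_N$ be regular, let $\hat k_N\to k$ in probability under both schemes, and suppose $P(H=k)=0$. Then
$$
\begin{aligned}
\lim_N\mathbb Q_N\big(H_N>\hat k_N,\ |Z_N|\ge1\big)
&=E_P\big[L(v/\Omega,Z)\,1\{H>k,\ |Z|\ge1\}\big]\\
&\le\lim_N\mathbb P_N(H_N>\hat k_N).
\end{aligned}
$$
The middle expression is nonincreasing in $v$.

For one test, the safeguard is automatic at the customary levels.

**Corollary 1 (Calibrated Welch test).** In every two-stage design, both $P(Z\ge1)$ and $P(Z\le-1)$ are at least $\Phi(-1)^2>0.0251$. Hence the Welch test with simulated i.i.d. critical values is asymptotically valid under $\mathbb Q_N$ at one-sided levels up to 2.5%, and at equal-tailed two-sided levels up to 5%.

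### 3.2 Remarks on the assumptions and results

**Remark 1 (Heterogeneity as an imaginary signal).** Let $\beta(c)=P_{c,0}(R)$ be the i.i.d. power curve of a rejection region $R$. By (1),
$$
\beta(c)=E_P\big[1_R\exp\{(c\Theta-c^2/2)/\Omega\}\big],
$$
which is entire in $c$. If $v<(\sigma_0+\sigma_1)^2$, Fubini's theorem and a Gaussian integral give
$$
P_{0,v}(R)=E\,\beta(i\sqrt v\,\zeta),\qquad\zeta\sim N(0,1).
$$
The signal-dependent limits of Niu and Ren therefore determine the finite-population size. Its derivative in $v$ at zero is $-\beta''(0)/2$, so for small $v$ conservativeness is governed by the convexity of the power curve at the null.

**Remark 2 (Fully sequential designs).** Batching and clipping are used only to obtain a Gaussian limit. For Gaussian outcomes, the safeguard works at every sample size without either.

**Proposition 1 (Finite-sample version).** Let $(Y_i(0),Y_i(1))$, $i\le N$, be i.i.d. Gaussian with mean difference $\delta$ and $v>0$, and let $\Delta_N$ be their sample average effect. Assign subjects one at a time, with probabilities that are arbitrary measurable functions of past assignments and past differences $Y_i-Y_1$, using each arm at least once. Let $R$ be an event determined by the assignments and these differences, on which
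$$
|\bar Y_0-\bar Y_1-\delta|\ge(\sigma_0^2/M_0+\sigma_1^2/M_1)^{1/2}.
$$
Then $\Pr(R\mid\Delta_N=\delta)\le\Pr(R)$.

### 3.3 Failure of conservativeness and limits of the safeguard

By *size* we mean the limiting rejection probability under $\mathbb Q_N$ when $\Delta_N=0$.

**Theorem 3 (Failure without the safeguard).** Fix $\alpha\in(0,1/4)$ and the sign population. Consider right-sided level-$\alpha$ tests, over two-stage designs with two-valued step functions $h$.

1. With constant weighting, the size can be arbitrarily close to $1/2$ for the unnormalized test, and to $\sqrt\alpha$ for the normalized test. With monotone $h$, both can be arbitrarily close to $2\alpha$. In each case the pilot can be balanced.
2. The normalized test with adaptive weighting, and the BDM test, can each have size greater than $\alpha$.
3. The unnormalized test with adaptive weighting can have size greater than $\alpha$.

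The BDM case shows that a normal i.i.d. limit gives no protection. The next result marks the boundaries of Theorem 2 and Proposition 1.

**Theorem 4 (Sharpness).**

1. *The threshold cannot be lowered.* For each $k\in(0,1)$, there is a design satisfying Assumption 2 such that, in the sign population,
$$
\lim_N\mathbb Q_N(Z_N>k)>\lim_N\mathbb P_N(Z_N>k).
$$
2. *The random order cannot be dropped.* For each $k\ge1$, the same strict inequality holds for some monotone two-stage design if $\mathbb Q_N$ is replaced by enrollment in a fixed order. The two stages can even have identical composition.
3. *No threshold works for the three-arm Wald statistic.* Fix $k,\epsilon>0$. For large $N$, there is a three-arm experiment of the kind in Proposition 1, with zero means and unit variances, such that $\chi^2=\sum_sM_s(\bar Y_s-\bar Y)^2$ satisfies
$$
\Pr(\chi^2>k^2)\le e^{-k^2/2}+\epsilon,\qquad \Pr(\chi^2>k^2\mid\text{all sample average effects are }0)\ge1-\epsilon .
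$$
Here $\bar Y$ is the mean of all observed outcomes.

### 3.4 Valid simulation-based tests

Theorem 2 identifies the smallest $v$ as least favorable. Since $v\ge v_0:=(\sigma_0-\sigma_1)^2$, we may calibrate at $v_0$, and formula (1) does this by reweighting. Consider a two-stage design, and let $H_N$ be any statistic from Section 2.2 or its absolute value.

**Algorithm 1 (Safeguarded and reweighted simulation).**

1. If $|Z_N|<1$, return $\hat p_N=1$.
2. Estimate $(\mu,\sigma_0,\sigma_1)$ by pooled sample moments, and set $\hat v_0=(\hat\sigma_0-\hat\sigma_1)^2$.
3. Draw $(H^b,Z^b,\Omega^b)$, $b=1,\dots,B$, from $P$ at the estimated parameters.
4. Return $\hat p_N=B^{-1}\sum_bL(\hat v_0/\Omega^b,Z^b)\,1\{H^b\ge H_N,\ |Z^b|\ge1\}$.

The nonzero summands are at most one. Whenever $|Z_N|\ge1$, this $p$-value is therefore no larger than the i.i.d. simulation $p$-value from the same draws. We analyze $B=\infty$.

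For the randomization version, form an imputed population by setting both potential outcomes of each subject equal to the observed outcome. Rerun the experiment on it, including the random order, and let $\hat p_N^*$ be the output of Algorithm 1. Put $p_N^F=\Pr(\hat p_N^*\le\hat p_N\mid\text{data})$.

**Theorem 5 (Validity).** Suppose Assumption 1 holds, $\Delta_N=0$ and $0<\alpha\le0.05$. Let $g=E_P[L(v_0/\Omega,Z)1\{|Z|\ge1\}]$.

1. $\lim_N\mathbb Q_N(\hat p_N\le\alpha)\le\min(\alpha,g)$, with equality if $v=v_0$.
2. $\mathbb Q_N(p_N^F\le\alpha)$ has the same limit. If $y_i(0)=y_i(1)$ for all $i$, it is at most $\alpha$ for every $N$.

## 4 Numerical illustration

Take the sign population and a balanced pilot. Set $\pi_2=1-l$ when $S_N/2\in A$, and $\pi_2=1/2$ otherwise. Write $\Phi(A)$ for the standard normal measure of $A$, and suppose $\Phi(A)>2\alpha$. Appendix S4 shows that, as $l\to0$, the size of the unnormalized constant-weight test tends to
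$$
\alpha\,\frac{\Phi(A/\sqrt{1-q_1})}{\Phi(A)}. \tag{3}
$$
The table evaluates this closed-form limit at $\alpha=5\%$.

| Pilot fraction $q_1$ | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| $A=(-0.5,\infty)$ | 5.5% | 6.1% | 6.8% | 7.2% |
| $A=(-0.25,0.25)$ | 7.0% | 9.7% | 14.5% | 25.0% |

The first row is a monotone rule that rolls out arm 0 unless it looks worse by a margin. The inflation is modest with equal stages and grows with the pilot fraction. With the safeguard, every entry becomes at most 5%.

## 5 Conclusion and discussion

Under adaptive sampling, i.i.d. calibration is not automatically conservative for the enrolled subjects. It is conservative on the event that the pooled estimate lies at least one standard error from the null. Three questions remain open.

- **Worst-case sizes:** Theorem 3 gives lower bounds, obtained with extreme heterogeneity and extreme allocations. We have not determined the exact suprema.
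- **Beyond batching and clipping:** For non-Gaussian outcomes, we fix the number of stages and the clipping level. Proposition 1 suggests that both conditions can be weakened.
- **Time trends:** Existing design-based central limit theorems permit a fixed enrollment order. Theorem 4 shows that non-normal calibration in that setting needs a different safeguard.

# Appendix

Throughout, $\zeta$ is an independent standard normal variable. In Sections S1 and S2, formulas for i.i.d. enrollment are obtained by reading $v$ as $0$.

## S1 Preparation for the proof of Theorem 1

We use a finite-population version of the stack-of-rewards construction (Lattimore and Szepesvári, 2020). Take independent uniform variables $U_{ti}$, and send subject $i$ of stage $t$ to arm 0 when $U_{ti}\le\pi_t$. Let the $j$th subject sent to arm $s$ be unit $J_s(j)$.

- For $\mathbb P_N$, all $J_s(j)$ are i.i.d. uniform.
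- For $\mathbb Q_N$, $J_0$ is a uniform permutation and $J_1(j)=J_0(N+1-j)$.

In the second case, the arms read one list from opposite ends. Given the past, the next entry at either end is uniform among the unused units, so the construction has law $\mathbb Q_N$. Define
$$
B_s^N(x)=\frac1{\sqrt N}\sum_{j\le Nx}\big(y_{J_s(j)}(s)-\mu_{1N}\big),\qquad \Gamma_t^N(x)=\frac1{\sqrt N}\sum_{i\le N_t}\big(1\{U_{ti}\le x\}-x\big).
$$

**Lemma S1.** These processes converge jointly to continuous Gaussian processes $(B,\Gamma)$ on $[0,1]$. The $\Gamma_t/\sqrt{q_t}$ are independent Brownian bridges, independent of $B$. Also $EB_0(x)=cx$ and $EB_1(x)=0$. If $s=s'$ or $x+x'\le1$, then
$$
\operatorname{Cov}(B_s(x),B_{s'}(x'))=\sigma_s^2\min(x,x')1\{s=s'\}-\Sigma_{ss'}xx',
$$
with the last term absent under $\mathbb P_N$. The first two sample moments in every stage and arm are consistent.

*Proof.* For $\Gamma^N$, and for $B^N$ under $\mathbb P_N$, this is Donsker's theorem.

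Under $\mathbb Q_N$ we use two standard results, whose hypotheses follow from Assumption 1. First, split a vector-valued population uniformly at random into blocks with limiting proportions $x_i$. The centered block totals, divided by $\sqrt N$, are asymptotically jointly Gaussian with covariances $(x_i1\{i=j\}-x_ix_j)\Sigma$ (Li and Ding, 2017, Theorem 5). This gives the finite-dimensional limits. Second, partial sums of exchangeable variables with sum zero, sum of squares tending to one and maximum tending to zero converge to a Brownian bridge (Billingsley, 1968, Theorem 24.1). This gives tightness of each $B_s^N$.

By Chebyshev's inequality, $N^{-1}\sum_{j\le Nx}y_{J_s(j)}(s)^2\to x(\sigma_s^2+\mu^2)$ in probability for each $x$. Monotonicity makes the convergence uniform in $x$. Every stage and arm receives at least $(q_tl-o_p(1))N$ subjects, so the moments are consistent. ∎

Fix a deterministic allocation $p\in[l,1-l]^t$. Let $\bar X_{rs}(p)$ be the difference quotients of $B_s$ over consecutive intervals of lengths $q_rp_{rs}$, starting at zero, and let $G_r(p)=\Gamma_r(p_r)$. These define a Gaussian vector $D_t(p)$ that is continuous in $p$. Define $\Theta_t$ and $\Omega_t$ as in Section 3.1, using the first $t$ stages.

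A *contrast* is a variable $\ell=\sum_{r,s}\ell_{rs}\bar X_{rs}(p)$ with $\sum_{r,s}\ell_{rs}=0$. Contrasts are exactly the linear combinations of the $X_{rs}$. Put $a(\ell)=\sum_r\ell_{r0}$, and let $\operatorname{Cov}_0$ denote covariance under i.i.d. enrollment.

**Lemma S2.** For contrasts $\ell,\ell'$,
$$
E\ell=c\,a(\ell),\qquad\operatorname{Cov}(\ell,\ell')=\operatorname{Cov}_0(\ell,\ell')-v\,a(\ell)a(\ell'). \tag{E1}
$$
If $\Omega_t>v$, then $D_t(p)$ has Lebesgue density
$$
f_p=f_p^0\,\frac{\varphi_{\Omega_t-v}(\Theta_t-c)}{\varphi_{\Omega_t}(\Theta_t)}, \tag{E2}
$$
where $f_p^0$ is its density under i.i.d. enrollment with $c=0$. If $\Omega_t=v$, then $\Theta_t=c$ almost surely.

*Proof.* By Lemma S1, the covariance of $\bar X_{rs}$ and $\bar X_{r's'}$ is its i.i.d. value minus $\Sigma_{ss'}$. The coefficients of $\ell$ sum to $a(\ell)$ on arm 0 and to $-a(\ell)$ on arm 1. This gives (E1).

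Direct calculation gives $a(\Theta_t)=1$ and $\operatorname{Cov}_0(\ell,\Theta_t)=a(\ell)\Omega_t$. Every contrast is $a(\ell)\Theta_t$ plus a contrast with $a=0$. By (E1), the contrasts with $a=0$ are independent of $\Theta_t$, and their joint law does not depend on $(c,v)$. The same is true of the $G_r$. Finally, $\Theta_t\sim N(c,\Omega_t-v)$. ∎

## S2 Proof of Theorem 1

Define the candidate limit recursively by $\pi_1=e$, $D_t=D_t(\pi_1,\dots,\pi_t)$ and $\pi_{t+1}=\psi_t(D_t)$. For $d\in\mathbb R^{3t-1}$, let $\pi(d)\in[l,1-l]^t$ be the allocation that the design assigns to the initial segments of $d$.

**Step 1: Finite-valued designs.** Suppose each $\psi_r$ takes finitely many values. By induction over stages, the realized allocation equals $p$ exactly when $\pi(D_t(p))=p$. Summing over $p$ shows that $D_t$ has density $d\mapsto f_{\pi(d)}(d)$, provided $\Omega_t>v$ for every $p$.

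**Step 2: General designs.** Choose finite-valued Borel maps $\psi_r^{(n)}$ into $[l,1-l]$, uniformly within $1/n$ of $\psi_r$. Run these designs on the same processes $(B,\Gamma)$. We prove by induction on $t$ that their allocations and data $D_t^{(n)}$ converge almost surely to those of the original design, and that $D_t$ has density $f_{\pi(d)}(d)$.

Convergence is trivial for $t=1$. For $t>1$, the inductive hypothesis gives $D_{t-1}$ a density, so $\psi_{t-1}$ is almost surely continuous at $D_{t-1}$. Hence $\pi_t^{(n)}\to\pi_t$, and path continuity gives $D_t^{(n)}\to D_t$.

For continuous, compactly supported $F$, Step 1 gives
$$
EF(D_t^{(n)})=\int F(d)\,f_{\pi^{(n)}(d)}(d)\,\mathrm dd. \tag{E3}
$$
Now $\Omega_t\ge(\sigma_0+\sigma_1)^2/(q_1+\dots+q_t)$. Thus $\Omega_t-v$ is bounded away from zero unless $t=K$ and $v=(\sigma_0+\sigma_1)^2$. Outside that case, $f_p(d)$ is jointly continuous, and bounded convergence in (E3) completes the induction.

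In the exceptional case, multiply $F$ by $\chi(\Theta-c)$, where $\chi$ is bounded, continuous and zero near the origin. Allocations with $\Omega=v$ then contribute nothing. The product $f_p\,\chi(\Theta-c)$, extended by zero to these allocations, is jointly continuous. The same argument identifies the density on $\{\Theta\ne c\}$.

Integrating out $\bar X_{11}$ in the definition of $P$ shows that $P$ has density $f^0_{\pi(d)}(d)$. Formula (1) now follows from (E2).

**Step 3: Convergence.** Apply Skorokhod's representation to $(B^N,\Gamma^N)$ together with the remainders in Assumption 2. The processes then converge uniformly and the remainders tend to zero, almost surely.

Suppose $\pi_r^N\to\pi_r$ for $r\le t$. Then $N_{rs}/N\to q_r\pi_{rs}>0$ and $G_r^N\to\Gamma_r(\pi_r)$, so $D_t^N\to D_t$. If $t<K$, Step 2 shows that $\psi_t$ is almost surely continuous at $D_t$, so $\pi_{t+1}^N\to\pi_{t+1}$. Induction completes the proof. ∎

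**Lemma S3.** The two-stage design satisfies Assumption 2, and the statistics of Section 2.2 are regular. In the two-stage design, their limits under $P$ have no atoms, and their plug-in critical values converge in probability under both schemes to the corresponding $P$-quantiles.

*Proof.* Lemma S1 gives
$$
\sqrt N(\Lambda_{ts}-\bar Y_{11})=X_{ts}+(-1)^s\frac{\mu G_t}{q_t\pi_{ts}}+o_p(1),
$$
$$
\hat S_N^2=\sum_{t,s}\frac{w_{ts}^2}{q_t}\Big(\frac{\sigma_s^2+\mu^2}{\pi_{ts}}-\mu^2\Big)+o_p(1).
$$
Together with $\hat\sigma_s\to\sigma_s$ in probability, these give regularity. They also give $S_N=S(D_1^N)+o_p(1)$ for a nonzero linear function $S$. Since $D_1^N$ has a nondegenerate Gaussian limit, Assumption 2 holds with $\psi_1=h\circ S$.

Generate $P$ from six independent standard normals. At any given parameter value, $S(D_1)$ is almost surely a continuity point of $h$. Hence $(H,Z,\Omega)$ is almost surely continuous in the parameters there. This remains true if separate means are plugged in for the two arms, as Niu and Ren do.

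Given the pilot, each limiting statistic is a nondegenerate Gaussian. Its distribution function is therefore continuous and strictly increasing, and its quantiles are continuous in the parameters. Those parameters are estimated consistently under both schemes. ∎

## S3 Proofs of Theorem 2, Corollary 1 and Proposition 1

*Proof of Theorem 2.* By Theorem 1, $(H_N-\hat k_N,Z_N)$ converges weakly to $(H-k,Z)$ under each scheme. Under $P$, the variable $Z$ is a nondegenerate Gaussian given the first $K-1$ stages, so $P(|Z|=1)=0$. By (1), the event $\{H=k,|Z|\ge1\}\cup\{|Z|=1\}$ is also null under $P_{0,v}$. The portmanteau theorem gives the equality.

For $|z|\ge1$, formula (2) shows that $L(u,z)$ is nonincreasing in $u$, with $L(0,z)=1$. This gives monotonicity in $v$ and the upper bound $P(H>k)$, which is the limit under $\mathbb P_N$. ∎

*Proof of Corollary 1.* Let $V=\Theta_1/\sqrt{\Omega_1}$, which is standard normal under $P$. For a fixed allocation, $\operatorname{Cov}_0(\Theta_1,\Theta)=\Omega$. Since $\pi_2$ is a function of $D_1$, the density $f^0_{\pi(d)}(d)$ shows that
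$$
Z\mid D_1\sim N(\rho V,1-\rho^2),\qquad\rho=\sqrt{\Omega/\Omega_1}\in(0,1). \tag{E4}
$$
On $\{V\ge1\}$,
$$
P(Z\ge1\mid D_1)\ge\Phi\Big(-\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\ge\Phi(-1).
$$
Thus $P(Z\ge1)\ge\Phi(-1)^2$, and the lower tail is treated in the same way. At the stated levels, the limiting upper critical value exceeds $1$ and the lower one is below $-1$. Theorem 2 now applies to $Z_N$ and $-Z_N$. ∎

*Proof of Proposition 1.* Fix an assignment sequence. Consider $\ell=\sqrt N\sum_i\ell_iY_i$ with $\sum_i\ell_i=0$, and put $a(\ell)=\sum_{i:A_i=0}\ell_i$. Then
$$
\operatorname{Cov}(\ell,\sqrt N\Delta_N)=v\,a(\ell),\qquad\operatorname{Var}(\sqrt N\Delta_N)=v.
$$
Conditioning on $\Delta_N=\delta$ leaves the means unchanged and alters the covariances exactly as in (E1). By the argument of Lemma S2, it multiplies the density of the differences by $L(v/\Omega,Z)$, where now $\Omega=N\sum_s\sigma_s^2/M_s$ and $Z=\sqrt N(\bar Y_0-\bar Y_1-\delta)/\sqrt\Omega$. This factor is at most one on $R$. If $\Omega=v$, then $Z=0$ conditionally, and the sequence contributes nothing to $R$.

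The joint density of assignments and differences is this fixed-sequence density times the product of the assignment probabilities. That product is the same function with or without conditioning. Summing over the finitely many sequences proves the claim. ∎

## S4 Proof of Theorem 3

In the sign population, $\mu=0$, $\sigma_s=1$ and $v=4$. Write $Q=P_{0,4}$. The standardized pilot difference $V$ is the limit of $\sqrt{e(1-e)}\,S_N$. Each design below uses $\pi_2=p'$ if $V\in A$ and $\pi_2=p''$ otherwise.

For a fixed follow-up allocation $p$, let $T(p)$ be the limiting unnormalized statistic, $s(p)$ its i.i.d. standard deviation, and $W(p)=T(p)/s(p)$. Under i.i.d. enrollment, $(V,W(p))$ is standard bivariate normal with some correlation $\rho(p)$. By (E1), finite-population enrollment subtracts $4\mathbf a\mathbf a^\top$ from its covariance matrix, where
$$
\mathbf a=\big(\sqrt{q_1e(1-e)},\ 1/s(p)\big)^\top. \tag{E5}
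$$
All limiting critical values below are positive, and the statistics can have atoms only at zero. The size is therefore the $Q$-probability of exceeding the $P$-quantile.

**Part 1.** Take $e=p''=1/2$ and $p'=1-l$. With constant weights,
$$
s(p)^2=4q_1+\frac{q_2}{p(1-p)},\qquad\rho(p)=\frac{2\sqrt{q_1}}{s(p)}.
$$
As $l\to0$, $W(p')$ becomes standard normal and independent of $V$ under both laws. The variance of $V$ is $1$ under $P$ and $1-q_1$ under $Q$. Suppose $\Phi(A)>2\alpha$, and define $\kappa>0$ by $\Phi(A)\Phi(-\kappa)=\alpha$.

For the unnormalized test, $T/s(p')$ converges in law to $\zeta\,1\{V\in A\}$, whose $1-\alpha$ quantile under $P$ is $\kappa$. This proves (3). If $A$ contains a neighborhood of zero, letting $q_1\to1$ gives the size $\alpha/\Phi(A)$.

For the normalized test, let $l\to0$ and then $q_1\to1$. The statistic converges in law to $\zeta\,1\{V\in A\}+V\,1\{V\notin A\}$ under $P$, and to $\zeta$ under $Q$. If also $A\supset(\kappa,\infty)$, the critical value tends to $\kappa$, and the size again tends to $\alpha/\Phi(A)$.

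Three choices of $A$ give the claims.

- $A=(-b,b)$ with $\Phi(A)\downarrow2\alpha$ gives $1/2$ for the unnormalized test.
- $A=(-b,b)\cup(\kappa_0,\infty)$, with $\Phi(-\kappa_0)=\sqrt\alpha$ and $b\downarrow0$, gives $\sqrt\alpha$ for the normalized test. Here $\Phi(A)>\sqrt\alpha>2\alpha$, so $\kappa>\kappa_0$.
- $A=(-b,\infty)$ with $b\downarrow0$ gives a monotone rule and size $2\alpha$ for both.

**Part 2.** With adaptive weights, put $\gamma_s=\sum_tq_t\sqrt{p_{ts}}$. Then
$$
s(p)^2=\gamma_0^{-2}+\gamma_1^{-2},\qquad\rho(p)=\frac{\sqrt{q_1}}{s(p)}\Big(\frac{\sqrt{1-e}}{\gamma_0}+\frac{\sqrt e}{\gamma_1}\Big)\le\sqrt{q_1}. \tag{E6}
$$
The BDM statistic fits (E5) with $\rho(p)=1/\sqrt2$ and
$$
1/s(p)=\big(\sqrt{q_1e(1-e)}+\sqrt{q_2p(1-p)}\big)/\sqrt2 .
$$

Take $q_1=q_2=1/2$, $A=(b,\infty)$, $p'=1/2$ and $p''=e$, and let $e\to0$. For both statistics, $\mathbf a\to0$ on the branch $p''$. That branch therefore contributes equally under $P$ and $Q$ in the limit.

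On the branch $p'$, we have $\rho(p')\to\rho>0$ and $1/s(p')\to a>0$. In the limit, $V$ is standard normal under both laws, and
$$
W(p')\mid V\sim\begin{cases}N(\rho V,\,1-\rho^2)&\text{under }P,\\ N(\rho V,\,1-\rho^2-4a^2)&\text{under }Q.\end{cases}
$$
The resulting critical value $k$ tends to $\Phi^{-1}(1-\alpha)$ as $b\to\infty$, so we can fix $b$ with $0<k<\rho b$. On $A$, the conditional mean then exceeds $k$, and reducing the variance strictly increases the rejection probability. The size exceeds $\alpha$ in the limit, and hence for all small $e$.

**Part 3.** Take $e=p''=1/2$, $p'=q_1^2$ and $A=(-1,1)$, and let $q_1\to0$. By (E6), $s(p')\asymp1/q_1$, $s(p'')=2$ and $\rho(p')\to0$. As in Part 1, the critical value satisfies $k/s(p')\to\kappa>0$. The branch $p''$ therefore contributes at most $\Phi(-k/2)=o(q_1)$ under $P$.

On the branch $p'$, formula (E5) lowers the variance of $V$ by $q_1$ and changes the other covariance entries by $o(q_1)$. The probability of $\{|V|<1,\ W(p')>x\}$ is smooth in $x$ and in the covariance matrix near the identity. Its derivative with respect to $\operatorname{Var}(V)$ at the identity is $-\varphi_1(1)\Phi(-x)$. The size is thus at least
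$$
\alpha+q_1\varphi_1(1)\Phi(-\kappa)+o(q_1),
$$
which exceeds $\alpha$ for small $q_1$. ∎

## S5 Proof of Theorem 4

**Part 1.** Let $R_j$ be a standard Gaussian random walk, and let $\tau=\min\{j\ge1:R_j>k\sqrt j\}$. The law of the iterated logarithm gives $\tau<\infty$ almost surely. Since $R_\tau>0$, Wald's identity forces $E\tau=\infty$.

For $x,y\ge0$, log-concavity of $\Phi$ gives $\Phi(-x-y)/\Phi(-x)\le2\Phi(-y)$. Given $\tau=j$, the overshoot $R_j-k\sqrt j$ is therefore stochastically dominated by $|\zeta|$. Hence $E[R_j^2\mid\tau=j]\le(k\sqrt j+1)^2$, and
$$
C_K:=E\big[(\tau-R_\tau^2)1\{\tau\le K\}\big]\ge\sum_{j\le K}\big(j-(k\sqrt j+1)^2\big)\Pr(\tau=j).
$$
The right side tends to infinity, because $k<1$ and $E\tau=\infty$. Fix $K$ with $C_K>0$.

Use $K$ equal stages. Assign arm 0 with probability $\epsilon$ until the pooled Welch statistic first exceeds $k$, and with probability $\epsilon^2$ afterwards. The limiting rule is continuous outside finitely many hyperplanes, so Assumption 2 follows stage by stage as in Lemma S3.

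Under $P$, realize $R_j=\sum_{t\le j}\sqrt{q_t\pi_t}\,\bar X_{t0}$ from fixed standard normals, and put $\tau_K=\min(\tau,K)$. As $\epsilon\to0$, almost surely,
$$
Z\to R_{\tau_K}/\sqrt{\tau_K},\qquad 1/(\epsilon\Omega)\to\tau_K/K.
$$
The moments of $Z$ stay bounded, since $Z$ equals one of at most $K$ standard normal variables. Also $4/\Omega\le4\epsilon$, and
$$
L(u,z)=1+\tfrac u2(1-z^2)+O\big(u^2(1+z^4)\big)
$$
uniformly for $u\le1/2$. Theorem 1 now yields
$$
P_{0,4}(Z>k)-P(Z>k)=\frac{2\epsilon}{K}\big(C_K+o(1)\big),
$$
which is positive for small $\epsilon$.

**Part 2.** Use the notation of Section S4, with $e=1/2$, $A=(-1,\infty)$, $p'=\sqrt{q_1}$ and $p''=q_1^2$. As $q_1\to0$, the correlation in (E4) tends to $0$ on $A$ and to $1/\sqrt2$ off $A$. Therefore
$$
\limsup_{q_1\to0}P(Z>k)\le\Phi(1)\Phi(-k)+\Phi(-1)\Phi(-\sqrt2k-1)<\Phi(-k).
$$

Now enroll the sign population in alternating order, with even stage sizes. Then $S_N=0$, so $\pi_2=p'$ and all assignments are independent. Both arm totals equal $\sum_i1\{A_i=0\}y_i(0)$, which has mean zero. By the central limit theorem, $Z_N$ has a centered normal limit with variance
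$$
\frac{q_1/4+q_2p'(1-p')}{n_0(1-n_0)},\qquad n_0=q_1/2+q_2p'.
$$
This variance tends to one as $q_1\to0$, so the rejection probability tends to $\Phi(-k)$.

**Part 3.** Let $Y_i(0)=-Y_i(1)=Y_i(2)\sim N(0,1)$. All sample average effects vanish exactly when $\sum_iY_i(0)=0$. By the law of the iterated logarithm, we can fix $m$ with
$$
\Pr\Big(\max_{j\le m}|R_j|/\sqrt j>k\Big)>1-\epsilon .
$$
Assign the first $N-m$ subjects alternately to arms 0 and 1. Their standardized difference in means is $V_N=N^{-1/2}\sum_{i\le N}Y_i(0)+o_p(1)$.

If $|V_N|\ge\epsilon$, send the last $m$ subjects to arm 2. Otherwise send them to arm 2 until $\sqrt{M_2}\,|\bar Y_2-\bar Y_0|>k$, and send any others to arm 0.

With or without conditioning, $\bar Y_0\to0$ in probability, the last $m$ outcomes are asymptotically i.i.d. standard normal, and
$$
\chi^2=V_N^2+M_2\bar Y_2^2+o_p(1).
$$
Unconditionally, the limiting probability of $\chi^2>k^2$ is at most $\Pr(|\zeta|<\epsilon)+e^{-k^2/2}$, which is less than $\epsilon+e^{-k^2/2}$. Conditionally, $V_N\to0$ in probability, so the sequential rule is used and the limiting probability exceeds $1-\epsilon$. ∎

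## S6 Proof of Theorem 5

**Part 1.** Let $\nu$ be the measure with density $L(v_0/\Omega,Z)1\{|Z|\ge1\}$ relative to $P$. Its total mass is $g$. Put $F(x)=\nu(H\ge x)$.

The coupling in Lemma S3 and bounded convergence show that $F(x)$ is jointly continuous in $x$ and the parameters. Hence $\hat p_N=F(H_N)+o_p(1)$ on $\{|Z_N|\ge1\}$.

Since $H$ has no atoms, the image of $\nu$ under $F(H)$ is Lebesgue measure on $[0,g]$. By (1) and (2), the restriction of $P_{0,v}$ to $\{|Z|\ge1\}$ is at most $\nu$, with equality if $v=v_0$. Therefore, for $0<x<1$,
$$
\lim_N\mathbb Q_N(\hat p_N\le x)=P_{0,v}\big(F(H)\le x,\ |Z|\ge1\big)\le\min(x,g). \tag{E7}
$$
This limit is continuous in $x$, and equality holds if $v=v_0$.

**Part 2.** Under the sharp null, the imputed population is the true population. Thus $p_N^F$ is the distribution function of $\hat p_N$ evaluated at $\hat p_N$, and is a valid $p$-value for every $N$.

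For the limit, consider populations with $y_i(0)=y_i(1)$, fourth moment at most $C$ and variance at least $1/C$. Every sequence of such populations has a subsequence satisfying Assumption 1 with $v=v_0=0$. Along that subsequence, $g>0.0502$ by Corollary 1. So (E7) implies that, for each $x\in(0,0.0502]$, the probability of $\hat p_N\le x$ tends to $x$ uniformly over this class.

For large $C$, the imputed population belongs to the class with probability tending to one. Indeed, its fourth moment is at most the sum of the two population fourth moments, and its variance is at least $\min_s\sigma_s^2-o_p(1)$. Hence, for every small $\eta>0$, with probability tending to one,
$$
\hat p_N\le\alpha-\eta\ \Longrightarrow\ p_N^F\le\alpha\ \Longrightarrow\ \hat p_N\le\alpha+\eta .
$$
Letting $\eta\downarrow0$ and using the continuity of (E7) completes the proof. ∎
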